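# On Control Lyapunov–Krasovskii Functionals for Control-Affine Systems Without Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pepe extended Sontag's formula to retarded systems by means of invariantly differentiable control Lyapunov–Krasovskii functionals. We ask whether this extension gives anything new when the plant has no delay and its whole state is measured. It does. We construct a smooth controllable system on $\mathbb R^5$ that has no $C^1$ control Lyapunov function and no continuous memoryless global stabilizer. For every memory length it has such a functional, and the corresponding Sontag formula stabilizes it globally and exponentially. We also characterize the existence of functionals that depend on the past only within a bounded region, whose closure avoids the origin and the zeros of the input matrix. They exist exactly when a finite-dimensional dynamic controller has a suitable Lyapunov function and can be deformed into a static controller without creating equilibria. A polynomial example shows that the deformation requirement cannot in general be omitted.

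## I. Introduction

Control Lyapunov functions are a basic tool for the stabilization of control-affine systems. By Artstein's theorem [2], a smooth one exists exactly when there is a memoryless stabilizer that is continuous away from the origin, and Sontag's formula [22] produces such a stabilizer. For systems with delays, the method has been developed with Razumikhin functions in [11] and with Krasovskii functionals in [13], [20]. In [13], the existence of a suitable functional is shown to be equivalent to robust stabilizability. In [20], Pepe uses the invariant derivative of Kim [14] to write Sontag's formula for a functional, and obtains input-to-state practical stabilization. His hypothesis does not restrict the form of the delays, so it applies to a plant with no delay at all. Does it then reduce to Artstein's condition?

There are reasons to expect so. When the whole state is measured, its past gives no further information about the plant. Artificial delays are known to help in output feedback [19], where information is missing, whereas memory is unnecessary for the switched state feedback problem of [1]. On the other hand, adding an integrator can make a non-affine system stabilizable [7], and dynamic feedback has advantages on manifolds [3]. The topological conditions of Brockett [4] and Coron [5], and their extensions (see [15]), are only necessary and do not decide the question. We know of no earlier example of a fully measured, delay-free, control-affine system that is stabilizable by continuous delayed feedback but not by continuous memoryless feedback.

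In this paper we give such a system, together with a functional satisfying Pepe's hypothesis. It comes from a finite-dimensional necessary and sufficient condition for the existence of a functional. This condition covers functionals whose memory is confined to a bounded region away from the origin and from the zeros of the input matrix. The mechanism is that a feedback can write the state of a dynamic controller into the trajectory and read it back later, provided that the plant keeps moving. The only obstruction to keeping it moving is a homotopy condition on equilibria. The idea of storing information in a trajectory appears in Coron [6], and the special role of equilibria recalls the Bebutov–Kakutani theorem [12].

**Notations.** The symbol $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. A $C^{1,1}$ function has a locally Lipschitz gradient. A cutoff is a smooth function with values in $[0,1]$. For $\Delta>0$, $\mathcal C=C([-\Delta,0],\mathbb R^n)$ has the supremum norm $\|\cdot\|_\infty$, and $x_t(s)=x(t+s)$. The space $\mathcal Q$ consists of the bounded right-continuous functions $[-\Delta,0)\to\mathbb R^n$ with finitely many discontinuities. As in [20], $M_a$ is any functional with $\gamma_a(|\phi(0)|)\le M_a(\phi)\le\bar\gamma_a(\|\phi\|_\infty)$ for some $\gamma_a,\bar\gamma_a\in\mathcal K_\infty$. The pseudoinverse of $g$ is $g^+$.

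## II. Preliminaries

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
with $f,g$ locally Lipschitz.

Given $(x,\phi)\in\mathbb R^n\times\mathcal Q$, continue $\phi$ to the right by any continuous function starting at $x$, and let $\psi_h\in\mathcal Q$ be the result shifted by $h\ge0$. A functional $V:\mathbb R^n\times\mathcal Q\to[0,\infty)$ is *invariantly differentiable* [14] if
$$V(x+z,\psi_h)-V(x,\phi)=\nabla V\,z+\partial V\,h+o(|z|+h),$$
with $\nabla V$ and $\partial V$ independent of the continuation. We identify $\phi\in\mathcal C$ with $(\phi(0),\phi|_{[-\Delta,0)})$. The class $\mathcal V$ of [20] consists of these functionals for which $V,\nabla V,\partial V$ are locally Lipschitz on $\mathcal C$, and $\nabla V,\partial V$ are bounded on bounded sets. Put
$$a(\phi)=\partial V(\phi)+\nabla V(\phi)f(\phi(0)),\qquad b(\phi)=\nabla V(\phi)g(\phi(0)).$$
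Along (1), with continuous input, $V(x_t)$ has right derivative $a+bu$.

**Definition 1** (Hypothesis 1 of [20]). A functional $V\in\mathcal V$ is a *control Lyapunov–Krasovskii functional* (CLKF) if there are $M_a$, $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ and $r,p>0$ such that, on $\mathcal C$:

- (i) $\alpha_1(|\phi(0)|)\le V(\phi)\le\alpha_2(M_a(\phi))$;
- (ii) $b=0$ implies $a\le0$;
- (iii) $a^2+|b|^4\ge\alpha_3^2(M_a(\phi))$;
- (iv) $0<|b|\le r$ implies $a\le p|b|$.

If $\phi(0)\ne0$, then $a<0$ or $b\neq0$. Sontag's feedback, which is zero when $b=0$, can there be written as
$$k_S=-\frac{|b|^2\,b^T}{\sqrt{a^2+|b|^4}-a},\qquad\text{and}\qquad a+bk_S=-\sqrt{a^2+|b|^4}.\tag{2}$$
Thus $k_S$ is locally Lipschitz on $\{\phi(0)\ne0\}$. Since $|k_S|\le 2\max(a,0)/|b|+|b|$ for $b\neq0$, point (iv) makes it bounded on bounded sets.

**Definition 2.** The memory of $V$ is *confined* to an open set $\Omega$ if there are a compact $C\subset\Omega$ and a function $V_0$ such that $V(x,\phi)=V_0(x)$ for $x\notin C$.

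**Definition 3.** Let $A\subset\mathbb R^n$ be compact and $Z=[-1,1]^\ell$. A *controller* on $A$ is a continuous map $(k,w):A\times Z\to\mathbb R^m\times\mathbb R^\ell$ such that
$$z_iw_i(x,z)\le0\quad\text{when }|z_i|=1.\tag{3}$$
It acts by $u=k(x,z)$, $\dot z=w(x,z)$. A *deformation* of it is a continuous family $(k_\lambda,w_\lambda)$, $0\le\lambda\le1$, of controllers such that:

- $(k_1,w_1)=(k,w)$;
- $k_0$ does not depend on $z$;
- $(f+gk_\lambda,w_\lambda)$ never vanishes on $A\times Z$.

The deformation is *stationary* on $A_0\subset A$ if $k_\lambda(x,z)=k_0(x)$ for all $x\in A_0$, $z$ and $\lambda$.

No stability is required for $\lambda<1$. By Brouwer's theorem, (3) forces $w(x,\cdot)$ to have a zero. Hence $f+gk_0$ never vanishes.

We shall use Dugundji's theorem [8]: a continuous map from a closed subset of a metric space into a convex subset of a normed space extends continuously, with values in that convex set. It extends controllers, and families of controllers, while preserving (3) and the independence of $k_0$ from $z$.

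## III. Main Results

**Theorem 1.** There is a $C^\infty$ system (1) on $\mathbb R^5$, with $f(0)=0$, such that:

1) every state can be steered to every other state;
2) every memoryless feedback that is continuous off the origin leaves a solution on the unit sphere for all $t\ge0$, so there is no $C^1$ control Lyapunov function;
3) for every $\Delta>0$ there is a CLKF with $M_a(\phi)=|\phi(0)|$. Its feedback $k_S$ is locally Lipschitz on $\mathcal C$ and gives $|x(t)|\le L e^{-ct}|x(0)|$ for all initial histories, with constants $L,c>0$.

**Theorem 2.** Let $\Omega\subset\mathbb R^n$ be open and bounded, and let $A=\overline\Omega$. Suppose that $0\notin A$ and that $g(x)$ is not the zero matrix for any $x\in A$. The following are equivalent.

1) For some $\Delta>0$ and some $M_a$, there is a CLKF with memory confined to $\Omega$.

2) For every $\Delta>0$ there is a CLKF with memory confined to $\Omega$, with $M_a(\phi)=|\phi(0)|$, of the form
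$$V(x,\phi)=W\big(x,Y_1(\phi),\dots,Y_J(\phi)\big),\qquad Y_j(\phi)=\int_{-\Delta}^0e_j(-s)\,\sigma(\phi(s))\,ds.\tag{4}$$
Here $W$ is $C^{1,1}$, the kernels $e_j$ are smooth, and $\sigma$ is the projection onto a ball.

3) There are a compact $C\subset\Omega$ and a $C^{1,1}$ function $V_0$ on $\mathbb R^n\setminus C$ which, as a memoryless functional, satisfies (i)–(iv) there with $M_a=|x|$. There are also a controller on $A$ and a positive $C^1$ function $S$, defined near $A\times Z$, such that:

   - (a) $S(x,z)=V_0(x)$ for $x\in A\setminus C$, and $\dot S:=S_x(f+gk)+S_zw<0$ on $A\times Z$;
   - (b) the controller has a deformation that is stationary on $A\setminus C$.

Given 3), the functional (4) can be taken equal to $V_0(x)$ for $x\notin\Omega$.

**Remark 1.** If $S$ and $k$ do not depend on $z$, point (a) is Artstein's condition and point (b) is trivial. In the next result point (b) is again automatic, so an arbitrarily short memory does the work of a dynamic controller.

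**Corollary 1.** In Theorem 2, suppose that $g$ has rank $m\ge2$ on $A$ and that $\mathcal E=\{x\in\Omega:f(x)\in\operatorname{Im}g(x)\}$ is a smooth submanifold of dimension at most $2m-3$. Then (b) can be omitted. The assumption on $\mathcal E$ holds if $f,g$ are smooth, $m\ge3$, and $0$ is a regular value of $f(x)+g(x)u$ on $\Omega\times\mathbb R^m$.

**Theorem 3.** There is a polynomial system (1) on $\mathbb R^5$, with $g$ nowhere zero, that satisfies condition 3) without point (b) for $\Omega=\{1/2<|x|<2\}$. A smooth controller with one state $z\in[-1,1]$ makes $x=0$ globally exponentially stable. Nevertheless, the system has no CLKF, confined or not, for any $\Delta$ and any $M_a$.

**Remark 2.** By the main theorem of [20], the system of Theorem 1 is also input-to-state practically stabilizable with respect to actuator disturbances. Our construction uses small oscillations of high frequency. It proves existence and is not offered as a practical design.

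## IV. Proofs

### A. Storing a controller in the trajectory

For positive integers $n',m'$, define $\theta=(\theta_0,\dots,\theta_{m'})^T$ on $\mathbb R^{n'}$ by
$$\theta_0=1,\qquad\theta_j(\xi)=\sum_{i=1}^{n'}2^i\cos(j\xi_i)\quad(j\ge1).$$
For a continuous path $\xi:[-1,0]\to\mathbb R^{n'}$, put
$$R_\xi(s)=\int_{-1}^s\theta(\xi(s'))\,ds',\qquad H_\xi=\int_{-1}^0R_\xi R_\xi^T\,ds.$$

**Lemma 1.** Given $0<c\le M$, there is $\eta>0$ with the following property. If $\xi$ is Lipschitz and $|\xi'-v|\le\eta$ a.e. for a constant $v$ with $c\le|v|\le M$, then $H_\xi\ge\eta^2I$. Moreover, $\int_{-1}^0|B\theta(\xi)|\,ds\ge\eta|B|$ for every matrix $B$ with $m'+1$ columns.

*Proof.* If the first claim fails, periodicity and compactness give a line $\xi(s)=\xi^0+sv$, with $v\ne0$, and a nontrivial relation $\sum_j\gamma_j\theta_j(\xi(s))\equiv0$. Let $j\ge1$ be the largest index with $\gamma_j\ne0$. The frequency $j\max_i|v_i|$ occurs only in the terms with this $j$ and with $|v_i|$ maximal. Their amplitudes are $|\gamma_j|$ times distinct powers of $2$, so they cannot cancel. This is a contradiction. The second claim follows from
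$$\eta^2|B|^2\le\int|BR_\xi|^2\le\Big(\int|B\theta(\xi)|\Big)^2.\qquad\blacksquare$$

**Lemma 2.** Let $g\neq0$ on a compact set $A$, let $(k_\lambda,w_\lambda)$ be a deformation of a controller $(k,w)$ on $A$, and let $0<\delta<1$. There is a locally Lipschitz map $K:C([-\delta,0],\mathbb R^n)\to\mathbb R^m$ with these properties.

1) If $\phi(0)\in A$, then $|K(\phi)-k_\lambda(\phi(0),z)|\le\delta$ for some $\lambda\in[0,1]$ and $z\in Z$.
2) Let $x$ solve (1) with $u=K(x_t)$, from any initial history, and let $x([0,t_1])\subset A$, with $t_1\ge\delta$. Then there is a Lipschitz $\zeta:[\delta,t_1]\to Z$ with $|u-k(x,\zeta)|+|\dot\zeta-w(x,\zeta)|\le\delta$ a.e.

*Proof.* Uniformly small changes of the deformation create no equilibria and cost an arbitrarily small part of $\delta$. Subtract a small multiple of $z$ from $w_\lambda$ to make (3) strict. Approximate by smooth maps, and replace the resulting $k_\lambda(x,z)$ by $k_\lambda(x,z)-k_0(x,z)+k_0(x,0)$. After applying cutoffs, we may assume that $k_\lambda,w_\lambda$ are bounded and globally Lipschitz in $(x,z,\lambda)$, with constant $L$, and that (3) holds for all $x$.

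*Constants.* Write $F_\lambda=f+gk_\lambda$. Choose $c_0>0$ such that, on $A\times Z$,
$$\max(|F_\lambda|,|w_\lambda|)\ge c_0,\qquad|F_0|\ge c_0,\qquad|g|\ge c_0.$$
Let $M$ bound $|w_\lambda|$, and also $|f+gu|$ for $x\in A$ and $|u|\le\sup|k_\lambda|+1$.

Let $\vartheta=(\theta_1,\dots,\theta_m)^T$ on $\mathbb R^\ell$, and let $\eta_1$ be the corresponding constant of Lemma 1 for the bounds $c_0,M$. Choose $\varepsilon_1>0$ with $\varepsilon_1|\vartheta|\le\delta/4$ and $\varepsilon_1|g\vartheta|\le c_0/2$ on $A$. Set
$$c_1=\tfrac18\min(c_0/2,\ \varepsilon_1\eta_1c_0),\qquad\tau=\delta/3,\qquad E_0=c_1\tau/(3M).$$

Let $\Theta$ be the $m\times\ell$ matrix function on $\mathbb R^n$ with entries $\theta_1,\dots,\theta_{m\ell}$, and let $\eta_2$ be the corresponding constant for the bounds $c_1,M$. Choose $\varepsilon_2>0$ with $\varepsilon_2|\Theta z|\le\delta/4$ and $\varepsilon_2|g\Theta z|\le\min(c_1,\eta_2)/4$ on $A\times Z$. All these bounds are required for every argument of $\vartheta$ and $\Theta$.

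Large constants $\Gamma,N_1,N_2$ will be chosen in that order, with $N_1\tau$ an integer, $1/N_1\le E_0$ and $1/N_2\le\tau$.

*The feedback.* Let $\rho(s)=\min(1,\max(0,s))$. For any continuous signal $x$, define
$$\hat v(t)=N_2\big(x(t)-x(t-1/N_2)\big),\qquad\mu(t)=\rho(|\hat v(t)|/c_1-1),$$
$$E(t)=\int_{t-\tau}^t\mu(s)\,ds,\qquad\lambda(t)=\rho(E(t)/E_0-2).$$
Thus $E$ measures the recent motion. With $\xi(s)=N_2x(t+s/N_2)$, form the least squares estimate
$$\hat B(t)=\Big(\int_{-1}^0(\xi(s)-\xi(-1))R_\xi(s)^Tds\Big)\frac{\operatorname{adj}H_\xi}{\max\big(\det H_\xi,\ \eta_2^{2(m\ell+1)}\big)}.$$
Let $\hat B_{ij}$ be the column associated with $\Theta_{ij}$, and let $g_i$ be the $i$th column of $g(x(t))$. Define $\hat z(t)$ as the projection onto $Z$ of the vector with components
$$\frac{\sum_i g_i^T\hat B_{ij}(t)}{\varepsilon_2\max(|g(x(t))|^2,c_0^2)},\qquad j=1,\dots,\ell.$$
Let $\zeta(t)$ be the value at $s=t$ of the solution of
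$$z'=\Phi(s,z):=w_{\lambda(s)}(x(s),z)+\Gamma\mu(s)(\hat z(s)-z),\qquad z(t-\tau)=0.\tag{5}$$
By (3), this solution stays in $Z$. Finally, set
$$\bar u=k_\lambda(x,\zeta)+\varepsilon_1\vartheta(N_1\zeta),\qquad u=\bar u+\varepsilon_2\Theta(N_2x)\zeta.$$
The term in $\varepsilon_1$ keeps the plant moving, and the term in $\varepsilon_2$ writes $\zeta$ into the trajectory. These operations are time invariant, are Lipschitz on bounded sets, and use only $x|_{[t-\delta,t]}$. They define $K$, and point 1) holds.

Now let $x$ be as in point 2), and put $\bar v=f(x)+g(x)\bar u$. All estimates below are uniform in the solution.

*Step 1: the initial value in (5) is forgotten.* On $Z$ we have $|\Phi|\le M_\Gamma:=M+2\sqrt\ell\,\Gamma$, and $\Phi(s,\cdot)$ has one-sided Lipschitz constant $L-\Gamma\mu(s)$. The solutions defining $\zeta(t)$ and $\zeta(t+h)$ differ by at most $hM_\Gamma$ at time $t+h-\tau$. Hence $\zeta$ is Lipschitz, and
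$$|\dot\zeta(t)-\Phi(t,\zeta(t))|\le M_\Gamma e^{L\tau-\Gamma E(t)}\quad\text{a.e.}\tag{6}$$
Fix $\Gamma$ with $M_\Gamma e^{L\tau-\Gamma E_0}\le\min(\delta,\eta_1)/4$. The function $\lambda$ has Lipschitz constant $1/E_0$. Therefore $\zeta$ and $\bar v$ have Lipschitz constants on $[0,t_1]$ that do not depend on $N_2$.

*Step 2: the stored value is read correctly.* For $t\in[1/N_2,t_1]$, Step 1 gives
$$\xi'(s)=B\theta(\xi(s))+O(1/N_2),$$
where $B$ has columns $\bar v(t)$ and $\varepsilon_2\zeta_j(t)g_i$. For large $N_2$ we have $|\xi'-\bar v(t)|\le\min(c_1,\eta_2)/2$. Since $\hat v(t)$ is the mean of $\xi'$,
$$|\hat v-\bar v|\le c_1,\qquad|\xi'-\hat v|\le\eta_2,\qquad|\hat v|\le M.\tag{7}$$
If $\mu(t)>0$, then $|\hat v|>c_1$ and Lemma 1 applies. It gives $\hat B=B+O(1/N_2)$, and hence $\hat z=\zeta+O(1/N_2)$. For $N_2$ large, depending on $\Gamma$ and $N_1$, (6) yields
$$|\dot\zeta-w_\lambda(x,\zeta)|\le\tfrac12\min(\delta,\eta_1)\quad\text{for a.e. }t\in[1/N_2,t_1]\text{ with }E(t)\ge E_0.\tag{8}$$

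*Step 3: the plant keeps moving.* Let $I=[t-1/N_1,t]\subset[1/N_2,t_1]$. We claim that the mean of $|\bar v|$ on $I$ is at least $4c_1$.

If $E\le2E_0$ throughout $I$, then $\lambda=0$ and $|\bar v|\ge c_0/2$, which proves the claim.

Otherwise $E\ge E_0$ throughout $I$, because $E$ is $1$-Lipschitz. By (8), $x,\zeta,\lambda$ then vary on $I$ by $O(1/N_1)$, with constants independent of $N_1,N_2$. Let $F^*,w^*$ be the values of $F_\lambda(x,\zeta)$ and $w_\lambda(x,\zeta)$ at time $t$, and put $\omega(s)=N_1\zeta(t+s/N_1)$. Then
$$\bar v(t+s/N_1)=F^*+\varepsilon_1g(x(t))\vartheta(\omega(s))+O(1/N_1).$$
If $|F^*|\ge c_0$, the main term has norm at least $c_0/2\ge8c_1$. If not, then $|w^*|\ge c_0$, and $|\omega'-w^*|\le\eta_1$ for large $N_1$. By Lemma 1, the norm of the main term then has mean at least $\eta_1\varepsilon_1c_0\ge8c_1$. Fixing $N_1$ large proves the claim.

Since $|\bar v|\le M$, we have $|\bar v|\ge3c_1$ on a fraction at least $c_1/M$ of $I$. There $\mu=1$, by (7). Consequently $E(t)\ge3E_0$ and $\lambda(t)=1$ on $[\delta,t_1]$. Point 2) now follows from (8). ∎

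### B. Proof of Theorem 2

The next lemma adapts the usual converse construction by a supremum followed by mollification (see [16]).

**Lemma 3.** Let $\Omega,A$ be as in Theorem 2, let $C\subset\Omega$ be compact, and let $V_0$ be $C^{1,1}$ on $\mathbb R^n\setminus C$. Let $\underline V,\overline V$ be positive Lipschitz functions on $A$, both equal to $V_0$ on $A\setminus C$, and let $c,M>0$. There is $\varepsilon>0$ with the following property.

Let $Y$ be a compact subset of a Euclidean space. Let $\dot\xi=G(\xi,d)$, $\xi=(x,y)$, be locally Lipschitz near $X=A\times Y$ and affine in a disturbance $d$ that ranges over a closed ball. Suppose that, on $X$, we have $|\dot x|\le M$, and $\nabla V_0\,\dot x\le-c$ when $x\notin C$. Suppose also that every solution with $\xi([0,t])\subset X$ satisfies
$$\underline V(x(t))+ct\le\overline V(x(0))+\varepsilon.\tag{9}$$
Then there is a $C^{1,1}$ function $W(x,y)$, equal to $V_0(x)$ for $x$ outside a compact subset of $\Omega$, with $W>0$ and $\nabla W\,G<0$ on $X$ for all $d$.

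*Proof.* Fix a cutoff $\chi$ with compact support in $\Omega$, equal to $1$ near $C$. Take $\varepsilon$ with $2\varepsilon<\min\underline V$ and $4\varepsilon M\sup|\nabla\chi|<c$.

Cut off $G$ away from $X$ so that it is bounded and globally Lipschitz. Extend $\underline V$ to a bounded Lipschitz function. Because $G$ is affine in $d$, uniform limits of solutions are solutions.

By (9), there is $T$ such that no solution stays in $X$ for time $T$. Put $D(\xi)=\min(1,\operatorname{dist}(\xi,X))$. By compactness, $\int_0^TD(\xi)\,dt$ has a positive lower bound over all solutions. Define
$$\psi_i=c-\max(0,iD-1),\qquad U_i(\xi(0))=\sup_{t\ge0,\ d(\cdot)}\Big[\underline V(x(t))+\int_0^t\psi_i(\xi)\,ds\Big].$$
For large $i$, the integral of $\psi_i$ over every interval of length $T$ is at most $-1$. The supremum can therefore be restricted to a bounded range of $t$, independent of $i$. By Gronwall's inequality, $U_i$ is Lipschitz.

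Clearly $U_i\ge\underline V$. Also $U_i\le\overline V+3\varepsilon/2$ on $X$ for large $i$. Otherwise, nearly optimal solutions would have $\int D\to0$, and a subsequence would converge to a solution in $X$ that violates (9).

Fix such an $i$. The inequality $U_i(\xi(0))\ge\int_0^t\psi_i+U_i(\xi(t))$ gives $\nabla U_i\,G\le-c$ a.e. near $X$. Mollification gives a smooth $U$ with
$$\underline V-2\varepsilon\le U\le\overline V+2\varepsilon,\qquad\nabla U\,G\le-c/2\quad\text{on }X.$$
Set $W=\chi U+(1-\chi)V_0$. On $X$ we have $W>0$, and $|U-V_0|\le2\varepsilon$ wherever $\nabla\chi\ne0$. Hence $\nabla W\,G\le-c/2+2\varepsilon M|\nabla\chi|<0$. ∎

In what follows, $\sigma$ is the projection onto a ball $\{|x|\le R\}$ that contains $A$ in its interior. Both nontrivial implications replace a delay by a chain of first-order lags, a device that goes back to Repin [21]. Note that any solution violating (9) already does so at a time $t\le(\max\overline V+\varepsilon)/c$. The implication 2) ⇒ 1) is immediate.

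**1) ⇒ 3).** Let $V,V_0,C$ be as in Definition 2. Evaluation on constant histories shows that $V_0$ has the properties required in 3).

On the set $\{\phi(0)\in A,\ \|\phi\|_\infty\le R\}$, the functional $V$ lies between two positive constants. Interpolate between these constants and $V_0$ with a cutoff, and enlarge $C$. This gives $\underline V,\overline V$ as in Lemma 3, with $\underline V(\phi(0))\le V(\phi)\le\overline V(\phi(0))$ on that set. By (2) and (iii), $a+bk_S\le-c$ there for some $c>0$. Put
$$F(\phi)=f(\phi(0))+g(\phi(0))\,k_S(\sigma\circ\phi),$$
and let $M>0$ bound $|F|$ for $\phi(0)\in A$.

Let $\nu=J/\Delta$ and $z=(z_1,\dots,z_J)\in Z=[-1,1]^{nJ}$. Let $\Pi(x,z)\in\mathcal C$ have value $x$ at $0$ and slope $Mz_j$ on $[-j/\nu,-(j-1)/\nu]$. Define
$$k_\lambda=k_S(\sigma\circ\Pi(x,\lambda z)),\qquad w_{\lambda,j}=\nu(z_{j-1}-z_j),\qquad z_0:=F(\Pi(x,\lambda z))/M.$$
Condition (3) holds. At an equilibrium, $z_0=0$, hence $z=0$, and $F$ vanishes on a constant history. The constant solution would contradict $a+bk_S\le-c$. We therefore have a deformation. It is stationary on $A\setminus C$, where $k_S$ is memoryless.

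We now verify (9) for $\lambda=1$ and large $J$. Extend a solution $x$ to $[-\Delta,0]$ by $\Pi(x(0),z(0))$. The extension is $\sqrt nM$-Lipschitz. The nodes $y_j=\Pi(x,z)(-j/\nu)$ satisfy $\dot y_j=\nu(y_{j-1}-y_j)$, with $y_0=x$.

Let $P$ be a Poisson process of rate $\nu$, and let $\tau$ be the minimum of $t$ and its $j$th jump time. Stopping the martingale $y_{j-P_s}(t-s)$ at $\tau$ gives
$$y_j(t)=\mathbb E\,x\big(t-j/\nu+(P_\tau/\nu-\tau)\big).$$
Also $\mathbb E(P_\tau/\nu-\tau)^2=\mathbb E\tau/\nu\le\Delta^2/J$. Hence $\|\Pi(x(t),z(t))-x_t\|_\infty=O(J^{-1/2})$.

If (9) failed for arbitrarily large $J$, the Arzelà–Ascoli theorem would give a solution of $\dot x=F(x_t)$ in $A$ with $\underline V(x(t))+ct\ge\overline V(x(0))+\varepsilon$. But $\sigma\circ x$ solves (1) with feedback $k_S$, so
$$\underline V(x(t))+ct\le V(\sigma\circ x_t)+ct\le V(\sigma\circ x_0)\le\overline V(x(0)).$$
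This is a contradiction. Lemma 3, with $Y=Z$ and no disturbance, now gives $S=W$, after a last enlargement of $C$.

**3) ⇒ 2).** Put $\underline V=\min_zS$ and $\overline V=\max_zS$, and choose $c>0$ with $\dot S\le-2c$. Let $M$ bound $|f+gu|$ for $x\in A$ and $|u|\le\max|k_\lambda|+1$. Take $\varepsilon$ from Lemma 3, and take $K$ from Lemma 2 with $\delta\le\Delta/2$. We choose $\delta$ so small that:

- $\frac d{dt}S(x,\zeta)\le-c$ in point 2) of Lemma 2;
- $\nabla V_0(f+gK)\le-c$ when $\phi(0)\in A\setminus C$, which is possible by stationarity;
- $3\delta(c+M\operatorname{Lip}\overline V)\le\varepsilon/2$.

Let $\nu=J/\delta$ and $e_j(s)=\nu e^{-\nu s}(\nu s)^{j-1}/(j-1)!$. The integrals in (4) satisfy $|Y_j|\le R$. Differentiation along any continuation gives
$$\partial Y_j=\nu(Y_{j-1}-Y_j)-e_j(\Delta)\,\sigma(\phi(-\Delta)),\qquad Y_0=\sigma(x).\tag{10}$$
Accordingly, consider on $A\times\{|y_j|\le R\}$ the system
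$$\dot x=f(x)+g(x)K(\Pi'(x,y)),\qquad\dot y_j=\nu(y_{j-1}-y_j)-e_j(\Delta)d,\qquad|d|\le R.\tag{11}$$
Here $y_0=x$, and $\Pi'(x,y)$ interpolates linearly the values $y_j$ at $-j/\nu$.

By variation of constants,
$$\Big|y_j(t)-\int_0^te_j(s)x(t-s)\,ds\Big|\le R\int_t^\infty e_j+R\delta\max_{i\le J}e_i(\Delta).$$
The density $e_j$ has mean $j/\nu\le\delta$ and variance at most $\delta^2/J$. Since $\nu\Delta\ge2J$, the Poisson tail bound makes $\max_ie_i(\Delta)$ exponentially small in $J$. Thus, for solutions in this set, $\Pi'(x(t),y(t))-x_t\to0$ on $[-\delta,0]$ as $J\to\infty$, uniformly for $t\ge2\delta$.

Every uniform limit of such solutions therefore solves (1) with feedback $K$ from time $2\delta$ on. By Lemma 2, it satisfies
$$\underline V(x(t))+c(t-3\delta)\le\overline V(x(3\delta)),\qquad t\ge3\delta.$$
By the choice of $\delta$, it satisfies (9) with $\varepsilon/2$ in place of $\varepsilon$, including for $t\le3\delta$. Compactness now shows that (11) satisfies (9) for large $J$.

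Take $W$ from Lemma 3 and define $V$ by (4). By (10) and the chain rule, $V\in\mathcal V$. For $\phi(0)\in A$, the value $V(\phi)$ lies between positive constants, and there are $c',M'>0$ such that
$$a(\phi)+b(\phi)u\le-c'\quad\text{for }u=K(\Pi'(\phi(0),Y(\phi))),\qquad|u|\le M'.$$
On this set we obtain (ii), the bound $a\le M'|b|$, and a positive lower bound for $a^2+|b|^4$. For $\phi(0)\notin A$, points (i)–(iv) are inherited from $V_0$. Since $A$ is compact and avoids $0$, multiplying $\alpha_1,\alpha_2,\alpha_3,p$ by suitable constants gives (i)–(iv) everywhere. ∎

### C. Proof of Corollary 1

**Lemma 4.** Let $m'\ge2$, and let $(X,X_0)$ be a pair of finite polyhedra with $\dim X\le2m'-3$. Let $(v,w):X\times Z\to\mathbb R^{m'}\times\mathbb R^\ell$ be continuous and nowhere zero. Suppose that $w$ satisfies (3) and that $v$ is independent of $z$ over $X_0$. Then $(v,w)$ is homotopic through such maps, with $v$ unchanged over $X_0$, to a map whose first component is independent of $z$.

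*Proof.* By Brouwer's theorem, $v\ne0$ over $X_0$, and hence over a neighborhood of it. Using a cutoff, deform $w$ linearly so that it equals $-z$ over $X_0$. A further small deformation towards $-z$ makes (3) strict everywhere.

We now have a map $(X,X_0)\to(\mathcal F,\mathcal F_0)$. Here $\mathcal F$ is the space of nowhere zero maps $(v,w)$ on $Z$ that satisfy (3) strictly. Its subspace $\mathcal F_0\simeq S^{m'-1}$ consists of the maps $(v,-z)$ with $v$ a nonzero constant.

The boundary values on $\partial Z$ lie in a convex set of nowhere zero maps that contains $(0,-z)$. Join them linearly to $(0,-z)$ on an added collar, and normalize. This is a homotopy equivalence of $\mathcal F$ with the space of maps $D^\ell\to S^{m'+\ell-1}$ with fixed boundary values, and so with the iterated loop space $\Omega^\ell S^{m'+\ell-1}$. It sends $v\in S^{m'-1}$ to the $\ell$-dimensional hemisphere with pole $v$. Collapsing one such hemisphere identifies this family with the iterated suspension map.

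By Freudenthal's theorem, $\pi_i(S^{m'-1})\to\pi_{i+\ell}(S^{m'+\ell-1})$ is bijective for $i<2m'-3$ and onto for $i=2m'-3$ [9, Cor. 4.24]. Thus $\pi_i(\mathcal F,\mathcal F_0)=0$ for $i\le\dim X$. The map can therefore be deformed into $\mathcal F_0$, relative to $X_0$, cell by cell [9, Lemma 4.6]. ∎

To prove the corollary, assume 3) without (b). Replace $k(x,z)$ by $k(x,\chi(x)z)$, where the cutoff $\chi$ equals $1$ near $C$ and has compact support in $\Omega$. Point (a) persists. After enlarging $C$, the map $k$ is independent of $z$ on $A\setminus C$.

Choose a compact manifold with boundary $X\subset\mathcal E$ that contains $\mathcal E\cap C$ in its interior relative to $\mathcal E$. Choose a compact $C'\subset\Omega$ that contains $C\cup X$ in its interior. On $\mathcal E$ we have $f+gk=gv$, where $v=k+g^+f$. Lemma 4, with $X_0=\partial X$, gives a deformation on $X$.

Set $k_\lambda=k$ on the closed set $A_0=(A\setminus\operatorname{int}C')\cup(\mathcal E\setminus\operatorname{int}X)$. Extend the family to $A$, keeping the given controller at $\lambda=1$. There is no equilibrium over $X$, by construction. There is none over $A_0$, where $\nabla V_0(f+gk)<0$. The remaining points of $A$ satisfy $f\notin\operatorname{Im}g$. This proves (b), with $C'$ in place of $C$.

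Finally, if $0$ is a regular value, the zero set of $f+gu$ is an $m$-manifold. It is the graph of $-g^+f$ over $\mathcal E$, so $\mathcal E$ is a submanifold of dimension $m\le2m-3$. ∎

### D. Proofs of Theorems 1 and 3

Both examples are smooth systems on $\mathbb R^5$ of the form
$$\dot x=f_1(x)+g_1(x)u+h(x)u',\qquad x^Tf_1=0,\quad x^Tg_1=0,\tag{12}$$
with inputs $u$ and $u'\in\mathbb R^5$. The scalar function $h\ge0$ is bounded away from zero at infinity, and its zero set $\Sigma$ lies in the unit sphere $S^4$. Put $\Omega=\{1/2<|x|<2\}$ and $P(x)=|x|^2I-xx^T$.

**Lemma 5.** Suppose that a controller on $\Sigma$, for the input $u$, and a smooth function $S_1(x,z)$ satisfy $\dot S_1<0$ on $\Sigma\times Z$. Then (12) satisfies condition 3) of Theorem 2 without point (b), with $V_0=\Lambda|x|^2$ for some $\Lambda>0$. If the controller has a deformation on $\Sigma$, then (b) holds too.

*Proof.* Let $\chi$ be a cutoff supported in $C=\{2/3\le|x|\le3/2\}$ and equal to $1$ near $S^4$. Extend the controller, and its deformation if there is one, to all $x$. Multiply $k_\lambda$ by $\chi$ and put $u'=-x$. Then
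$$\tfrac d{dt}|x|^2=-2h|x|^2,$$
so there is no equilibrium over $A\setminus\Sigma$. This gives (b) when the deformation exists.

Let $S=\Lambda|x|^2+\chi S_1$. The derivative of $\chi S_1$ is bounded, is negative near $\Sigma\times Z$, and vanishes for $x\notin C$. For large $\Lambda$ there are therefore $c,L>0$ with
$$c|x|^2\le S\le L|x|^2,\qquad\dot S\le-c|x|^2\quad\text{on }\mathbb R^5\times Z.\tag{13}$$
Outside $C$, the function $V_0$ has $a=0$ and $|b|=2\Lambda h|x|$, so it satisfies (i)–(iv). ∎

**Proof of Theorem 1.** By Mazur's theorem [18], there is a compact contractible smooth $4$-manifold $\mathcal N$ whose boundary is not simply connected, and such that $\mathcal N\times[-1,1]$, with corners smoothed, is a $5$-ball. Its double is $S^4$, so we regard $\mathcal N$ as a subset of $S^4$.

Choose a smooth $q:S^4\to[0,\infty)$ with regular value $1$ and $\mathcal N=\{q\le1\}$, vanishing only at a nondegenerate minimum $o$. Put $S_0(x,z)=q(x)+z^2$. The set $\{S_0\le1\}$ is the smoothed product, and hence a ball.

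*A function without critical points.* We construct a smooth $S_1$ on $S^4\times\mathbb R$ such that:

- $S_1=S_0$ outside a compact set $\mathcal D\subset\{0<S_0<1\}$;
- $(o,0)$ is its only critical point in $\{S_0\le1\}$;
- $\partial_zS_1(o,z)\ne0$ for $z\ne0$.

We use three standard facts (see [10]). Removing the interior of a smooth ball from the interior of a ball of the same dimension leaves a product. Collars are unique up to isotopy. Finally, in dimension at least $4$, two embeddings of a finite union of arcs that agree near the ends, and are homotopic relative to them, are ambient isotopic relative to the boundary.

For small $\gamma>0$, the set $\{S_0\le\gamma\}$ is a ball by the Morse lemma. Hence $\{\gamma\le S_0\le1\}\cong S^4\times[\gamma,1]$. The second coordinate $S'$ can be taken equal to $S_0$ near both ends. Near their ends, the two arcs $\{o\}\times\pm[\sqrt\gamma,1]$ agree with two disjoint arcs along which $S'$ has nonzero derivative. The product is simply connected, so a diffeomorphism supported in its interior takes the first pair of arcs to the second. Composing $S'$ with it gives $S_1$.

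Choose $\epsilon>0$ so small that it is a regular value of $q$, that $\{q\le\epsilon\}$ is a ball, and that $\partial_zS_1\ne0$ on $\mathcal D\cap\{q\le2\epsilon\}$. Set
$$\Sigma=\{x\in S^4:\epsilon\le q(x)\le1\}.$$
The function $S_1$ has no critical point on $\Sigma\times[-1,1]$. Moreover, for $x$ in a collar of $\partial\Sigma$,
$$\partial_zS_1=0\quad\Longrightarrow\quad\nabla_xS_1=\nabla q\ne0.\tag{14}$$

*The system.* Extend $q$ and $S_1$ smoothly to all $x$, so that they are constant along rays near $S^4$. Here gradients in $x$ are column vectors. Let $\chi$ be a cutoff equal to $1$ on $S^4$ and supported where $q$ is constant along rays, inside $\Omega$. Let $h\ge0$ be smooth, vanish exactly on $\Sigma$, and equal $1$ outside $\Omega$. In (12), take
$$f_1=-\chi\nabla q,\qquad g_1=\chi P\Big[\big((q-\epsilon)(1-q)+|\nabla q|^2\big)I-\nabla q\nabla q^T\Big].$$
The set of available velocities is:

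- $\mathbb R^5$, off $\Sigma$;
- $T_xS^4$, on $\Sigma\setminus\partial\Sigma$;
- $-\nabla q+T_x\partial\Sigma$, on $\partial\Sigma$.

In particular, the input matrix never vanishes.

*Point 1).* The sets $\mathbb R^5\setminus\Sigma$ and $\Sigma\setminus\partial\Sigma$ are connected, and the system is fully actuated within each. Through every point of $\partial\Sigma$, the zero-input flow passes from one of them to the other. It enters $\Sigma$ at $q=1$ and leaves it at $q=\epsilon$. This proves controllability.

*Point 2).* A continuous memoryless feedback induces a tangent vector field on $\Sigma$, with $\dot q<0$ on $\partial\Sigma$. Suppose first that this field is smooth and that no forward orbit stays in $\Sigma$. Then no backward orbit stays in $\Sigma$, since its limit set would be invariant. Every orbit therefore crosses from $\partial\mathcal N$ to $\{q=\epsilon\}\cong S^3$. The flow gives a diffeomorphism between these manifolds, which contradicts $\pi_1(\partial\mathcal N)\ne1$.

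For a continuous field, smooth approximation and the Arzelà–Ascoli theorem again give a solution that stays in $\Sigma$. Given a $C^1$ control Lyapunov function, Sontag's formula would make it decrease at a uniform rate along such a solution, which is impossible.

*Point 3).* Let $\psi$ be a cutoff on $\Sigma$ that vanishes near $\partial\Sigma$ and equals $1$ outside the collar in (14). On $\Sigma\times[-1,1]$, put
$$v=-(1-\psi)\nabla q-\psi\nabla_xS_1,\qquad w=-\Gamma\,\partial_zS_1.$$
The velocity $v$ is produced by the continuous input $k=g_1^+(v+\nabla q)$, which vanishes near $\partial\Sigma$. Condition (3) holds because $S_1=S_0$ near $z=\pm1$. Where $\partial_zS_1=0$, we have $\nabla_xS_1\cdot v<0$. By compactness, $\dot S_1<0$ everywhere for large $\Gamma$.

The tangent bundle of $S^4$ is trivial over $\Sigma$. Let $X$ be $\Sigma$ with a thin open collar removed, chosen so that $\psi=0$ on the closure of that collar. Lemma 4 applies with $X_0=\partial X$ and $m'=4$, since $4\le2\cdot4-3$. On the collar, keep $v=-\nabla q\ne0$ and extend $w_\lambda$. This gives a deformation on $\Sigma$.

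By Lemma 5 and Theorem 2, for every $\Delta$ there is a CLKF with $M_a=|\phi(0)|$ that equals $\Lambda|\phi(0)|^2$ when $\phi(0)\notin\Omega$. There $k_S=-b^T$ is linear in $\phi(0)$, so $k_S$ is locally Lipschitz on all of $\mathcal C$. For $\phi(0)\in\overline\Omega$, the functional lies between positive constants, and its derivative (2) is bounded above by a negative constant. Thus $V$ is comparable to $|\phi(0)|^2$ on $\mathcal C$, and $\dot V\le-cV$ for some $c>0$. Since $k_S$ is bounded on bounded sets, solutions exist for all time and satisfy the exponential estimate. ∎

**Proof of Theorem 3.** Write $x=(x_1,x_2,x_3)\in\mathbb C\times\mathbb R\times\mathbb C$, and consider
$$\dot x=P(x)(0,0,v)^T+h(x)u',$$
$$v=x_1^2(u_1+i\operatorname{Re}x_1)+x_2(u_2+iu_3),\qquad h=(|x_1|^2+x_2^2-1)^2+|x_3|^2,$$
with real $u_1,u_2,u_3$. This system has the form (12), and $\Sigma$ is a $2$-sphere on which $\dot x=(0,0,v)^T$. The input matrix never vanishes.

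*There is no CLKF.* We use a degree argument, in the manner of [4], [5]. Suppose that a CLKF exists, and restrict $k_S$ to the constant histories with values in $\Sigma$. This gives a continuous input on $\Sigma$. By (2) there is no constant solution there, so $v$ has no zero. Its winding number on the equator $x_2=0$ is therefore $0$.

On the equator, $v=e^{2i\alpha}(u_1+i\cos\alpha)$. On each of two half circles, the second factor stays in a closed half plane with the origin removed. Its winding number is thus $-1$, $0$ or $1$. Hence $v$ has winding number at least $1$, a contradiction.

*There is a dynamic stabilizer.* Let $\mathbb D=\{|x_1|\le1\}$. In the cylinder $\partial\mathbb D\times(-1,1)$, take an embedded circle $\gamma$, isotopic to $\partial\mathbb D\times\{0\}$, with an S-shaped fold over $x_1=i$. We arrange that it crosses $x_1=i$ three times and $x_1=-i$ once, transversally.

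Choose a continuous real function $u_1$ on $\mathbb D\times[-1,1]$ whose signs alternate at these four points. After changing its overall sign if necessary, $u_1+i\operatorname{Re}x_1$ has winding number $-2$ along $\gamma$. Then $v_0=x_1^2(u_1+i\operatorname{Re}x_1)$ has winding number $0$ along $\gamma$.

The isotopy gives a diffeomorphism $\Psi$ of $\mathbb D\times[-1,1]$ that is the identity near $z=\pm1$ and takes $\partial\mathbb D\times\{0\}$ to $\gamma$. The function $w=-z\circ\Psi^{-1}$ satisfies (3), and its zero set is a disc bounded by $\gamma$. On that disc there is a nowhere zero continuous function $v_1$ equal to $v_0$ near $\gamma$.

Pull these functions back to $\Sigma\times[-1,1]$. On $\{w=0\}$, put $u_2+iu_3=(v_1-v_0)/x_2$, understood as zero near $x_2=0$. Extend $u_2,u_3$ continuously, and approximate the three inputs by smooth functions. We obtain a smooth controller on $\Sigma$ for which $(v,w)$ never vanishes.

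Extend $v,w$ smoothly, independently of $x_3$, and put
$$S_1=-\operatorname{Re}(\bar v\,x_3)-\int_0^zw(x,z')\,dz'.$$
On $\Sigma\times[-1,1]$ we have $\dot S_1=-|v|^2-w^2<0$, so Lemma 5 applies. The controller in its proof can be taken smooth, by using a tubular neighborhood of $\Sigma$ and interpolating $w$ with $-z$. Then (13) gives global exponential stability. ∎

## V. Conclusions

For delay-free control-affine systems, Pepe's hypothesis can hold when Artstein's condition fails, and it can fail when a dynamic stabilizer exists. For memory confined to a bounded region away from the origin and from the zeros of the input matrix, Theorem 2 describes exactly when it holds, and the answer does not depend on the length of the memory. We have not characterized functionals that use memory arbitrarily near the origin or near infinity. We also do not know whether five is the least dimension in which Theorem 1 holds.

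## References

[1] T. Alves Lima, M. Della Rossa, A. Girard, "Feedback stabilization of switched systems: memory is not needed," arXiv:2605.19709, 2026.

[2] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Analysis*, 7, 1163–1173, 1983.

[3] M.-A. Belabbas, J. Ko, "Dynamic global feedback stabilization: why do the twist?," arXiv:2404.18380, 2024.

[4] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 181–191, 1983.

[5] J.-M. Coron, "A necessary condition for feedback stabilization," *Systems & Control Letters*, 14, 227–232, 1990.

[6] J.-M. Coron, "On the stabilization of controllable and observable systems by an output feedback law," *Math. Control Signals Systems*, 7, 187–216, 1994.

[7] J.-M. Coron, L. Praly, "Adding an integrator for the stabilization problem," *Systems & Control Letters*, 17, 89–104, 1991.

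[8] J. Dugundji, "An extension of Tietze's theorem," *Pacific J. Math.*, 1, 353–367, 1951.

[9] A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.

[10] M. W. Hirsch, *Differential Topology*, Springer, 1976; for the Morse lemma see also [17].

[11] M. Jankovic, "Control Lyapunov–Razumikhin functions and robust stabilization of time delay systems," *IEEE Trans. Automat. Control*, 46, 1048–1060, 2001.

[12] S. Kakutani, "A proof of Beboutov's theorem," *J. Differential Equations*, 4, 194–201, 1968.

[13] I. Karafyllis, Z.-P. Jiang, "Necessary and sufficient Lyapunov-like conditions for robust nonlinear stabilization," *ESAIM: COCV*, 16, 887–928, 2010.

[14] A. V. Kim, *Functional Differential Equations: Application of i-Smooth Calculus*, Kluwer, 1999.

[15] M. D. Kvalheim, "Relationships between necessary conditions for feedback stabilizability," arXiv:2312.16752, 2023.

[16] Y. Lin, E. D. Sontag, Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM J. Control Optim.*, 34, 124–160, 1996.

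[17] J. Milnor, *Morse Theory*, Princeton University Press, 1963.

[18] B. Mazur, "A note on some contractible 4-manifolds," *Ann. of Math.*, 73, 221–228, 1961.

[19] W. Michiels, S.-I. Niculescu, L. Moreau, "Using delays and time-varying gains to improve the static output feedback stabilizability of linear systems: a comparison," *IMA J. Math. Control Inform.*, 21, 393–418, 2004.

[20] P. Pepe, "On Sontag's formula for the input-to-state practical stabilization of retarded control-affine systems," arXiv:1206.4240, 2012.

[21] Yu. M. Repin, "On the approximate replacement of systems with lag by ordinary dynamical systems," *J. Appl. Math. Mech.*, 29, 254–264, 1965.

[22] E. D. Sontag, "A 'universal' construction of Artstein's theorem on nonlinear stabilization," *Systems & Control Letters*, 13, 117–123, 1989.
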